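# On the Second-Order Feasibility Cone: The Number of Linear Solves in Deterministic Projection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to an additive constant, how many linear systems a deterministic method must solve to project a unit vector onto a regular cone $\mathcal F=\{y:\|My\|\le g^Ty\}$, when it learns about $M$ only from these systems. A system may have any form in which $M$ and $M^T$ each occur once, and all other computation is exact and free. For sufficiently small lower bounds $\tau,\tau^*$ on the widths of $\mathcal F$ and $\mathcal F^*$ and sufficiently small duality gap $\sigma$, the number is
$$\log_2\ln\frac1{\operatorname{median}\{\tau,\tau^*,\sigma\}}+\log_{1+\sqrt2}\ln\frac1\sigma+O(1).$$
The upper bound uses two right-hand sides per system and holds in every dimension. The lower bound holds for $M\in\mathbb R^{2n\times n}$ once $n$ exceeds the number of right-hand sides by a polylogarithmic factor, even if only the distance is wanted. In this model, therefore, neither doubly logarithmic term in the bound of Belloni and Freund can be removed, but the smaller of the two widths can be replaced by the median above.

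## 1 Introduction and Main Results

Throughout, $\|\cdot\|$ is the Euclidean norm and $K^*$ is the dual of a cone $K$. The *width* $\tau_K$ is the largest radius of a ball in $K$ whose center has norm one. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

For $M\in\mathbb R^{m\times n}$ and $g\in\mathbb R^n$, let
$$\mathcal F:=\{y:\|My\|\le g^Ty\},\qquad B:=M^TM,\qquad A:=B-gg^T.$$

**Assumption 1** *$\operatorname{rank}(M)\ge2$, $g\ne0$, and $\mathcal F$ is regular, that is, it has an interior point and contains no line.*

Belloni and Freund [2, Theorem 1] show that then $A=QDQ^T$, with $Q$ orthogonal and eigenvalues $D_1\ge\dots\ge D_{n-1}>0>D_n$. If the last column of $Q$ is oriented so that $g^TQ_n\ge0$, they obtain
$$\mathcal F=\{y:y^TAy\le0,\ Q_n^Ty\ge0\},\qquad \mathcal F^*=\{z:z^TA^{-1}z\le0,\ Q_n^Tz\ge0\}=-A\mathcal F.\tag1$$
With $d:=|D_n|$, the widths satisfy
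$$\tau_{\mathcal F}^2=\frac d{d+D_1},\qquad \tau_{\mathcal F^*}^2=\frac{D_{n-1}}{d+D_{n-1}}.\tag2$$

For a unit vector $x$, the projection problem and its dual are
$$t^*:=\min\{\|y-x\|:y\in\mathcal F\}=\max\{-x^Tz:z\in\mathcal F^*,\ \|z\|\le1\}.\tag3$$
The algorithm of [2], which builds on Ye [12], first computes $Q$ and $D$. It then reaches duality gap $\sigma$ in
$$O\big(\ln\ln(1/\sigma)+\ln\ln(1/\min\{\tau_{\mathcal F},\tau_{\mathcal F^*}\})\big)$$
steps of binary search and Newton's method, each of which solves systems with a matrix $I+\gamma A$. We ask how far this count can be reduced by a method that may choose much more general systems but has no other access to $M$.

**Definition 1** *Let $\mathbf M:=\begin{bmatrix}0&M^T\\M&0\end{bmatrix}$. In a* solve *with $p$ right-hand sides, the method chooses any square matrices $H_0,H_1$ of order $n+m$ and any $Y\in\mathbb R^{(n+m)\times p}$. If $H_0+H_1\mathbf M$ is singular, it is told so. Otherwise it receives $Z=(H_0+H_1\mathbf M)^{-1}Y$ and $\mathbf MZ$.*

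One solve can multiply by $A$, or apply $(H+M^TWM)^{-1}$ for any chosen matrices $H$ and $W$. The model thus includes shifted systems and the arbitrarily scaled normal equations of interior-point methods. The method is given $x$, $g$, $\sigma$, and lower bounds $\tau\le\tau_{\mathcal F}$ and $\tau^*\le\tau_{\mathcal F^*}$. Only solves are counted. Put
$$\rho:=1+\sqrt2,\qquad\mu:=\operatorname{median}\{\tau,\tau^*,\sigma\},\qquad \mathcal N:=\log_2\ln(1/\mu)+\log_\rho\ln(1/\sigma).$$

**Theorem 1** *Let $\tau,\tau^*,\sigma\in(0,1/4]$. There is a deterministic method that, on every instance satisfying Assumption 1 and the width bounds, computes feasible solutions $(y,z)$ of (3) with duality gap at most $\sigma$. It uses at most $\mathcal N+C$ solves, each with two right-hand sides.*

Our main result is that no deterministic method saves more than a constant number of these solves.

**Theorem 2** *There are absolute constants $c_0,C>0$ with the following property. Let $\tau,\tau^*,\sigma\in(0,c_0]$, $p\ge1$, $n\ge Cp\,(\ln(1/\mu)\ln(1/\sigma))^5$, and $m=2n$. Suppose that a deterministic method uses at most $p$ right-hand sides per solve, and returns a number within $\sigma$ of $t^*$ on every instance of this size satisfying Assumption 1 and the width bounds. Then it makes at least $\mathcal N-C$ solves on one of these instances.*

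A feasible pair with gap $\sigma$ determines $t^*$ to within $\sigma$, so the two bounds match. Three special cases follow.

**Corollary 1** *For the parameters and dimensions of Theorem 2 and $p\ge2$, the optimal deterministic number of solves is, up to an additive constant:*

*(i) $\log_2\ln(1/\max\{\tau,\tau^*\})$, if $\sigma=c_0$;*

*(ii) $\log_\rho\ln(1/\sigma)$, if $\tau=\tau^*=c_0$;*

*(iii) $\log_2\ln(1/\sigma)+\log_\rho\ln(1/\sigma)$, if one of $\tau,\tau^*$ equals $c_0$ and the other is at most $\sigma$.*

So a width term is unavoidable even at constant accuracy, but at that accuracy it arises only when both cones are thin.

**Remark 1 Why the median appears.** Two orders of magnitude must be found. The first is that of $d$, which either width confines to a bounded range, so the larger width governs it. The second is that of $\gamma^*d$, where $\gamma^*$ is the optimal multiplier. Its range is governed by the smaller width, but values outside $[c\sigma^2,C\sigma^{-2}]$ need not be told apart. The longer of the two ranges has logarithmic length of order $\ln(1/\mu)$.

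Doubly logarithmic lower bounds on the arithmetic cost of root-finding go back to Renegar [10], and Brent, Winograd and Wolfe [3] bound the order of iterations that sample a scalar function. Lower bounds based on matrix-vector products or Krylov subspaces are known for linear equations [9, 5] and for the trust region problem [4]. These do not cover methods that solve linear systems, such as that of Al Daas and Gould [1].

The order $1+\sqrt2$ is known as a local rate for interpolatory line search (Tamir [11]) and for subspace methods in eigenvalue optimization (Kressner, Lu and Vandereycken [8]; see also [6]). Theorem 1 attains it with constants independent of the data, including at the pole $\gamma=1/d$. Theorem 2 shows that it is optimal among the methods of Definition 1, and that its cost adds to that of the search. The proof uses a resisting oracle in the manner of Nemirovsky [9]. It also uses subspaces on which a given matrix compresses to a scalar, an idea familiar from quantum error correction [7].

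**Remark 2 Scope.** Theorem 2 does not address randomized methods. Nor is it a lower bound on the arithmetic of methods that read all of $M$, as the spectral decomposition in [2] does.

Theorem 1 is proved in Section 2. Theorem 2 is proved in Section 3, except for one proposition whose proof occupies Section 4.

## 2 An Algorithm for Approximately Solving (3)

### 2.1 Basic Properties and Polarity

Call $y$ a *certificate* if $y\in\mathcal F$, $y-x\in\mathcal F^*$, and $y^T(y-x)\le\sigma^2$.

**Proposition 1** *A certificate yields a feasible pair for (3) with duality gap at most $\sigma$.*

**Proof:** If $\|y-x\|\le\sigma$, take $z=0$. Otherwise take $z=(y-x)/\|y-x\|$, for which the gap is $\|y-x\|+x^Tz=y^Tz\le\sigma$. ■

Two solves give $Ax$ and $A^{-1}x$. If $x\in\mathcal F$, then $x$ is a certificate. If $A^{-1}x\in\mathcal F$, then $-x\in\mathcal F^*$ and $0$ is a certificate. For the rest of this section we assume that neither holds.

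Let $s:=Q^Tx$. For $\gamma\ge0$ with $\gamma\neq1/d$, define
$$y(\gamma):=(I+\gamma A)^{-1}x,\qquad\psi(\gamma):=x^Ty(\gamma)=\sum_{i=1}^n\frac{s_i^2}{1+\gamma D_i}.$$
Then $-\psi'(\gamma)=y(\gamma)^TAy(\gamma)$ is the function whose root is sought in [2]. For all $\gamma\ge0$, define
$$f_+(\gamma):=\sum_{i<n}\frac{D_is_i^2}{(1+\gamma D_i)^2},\qquad\chi(\gamma):=(1-\gamma d)\sqrt{f_+(\gamma)/d}.$$
For $i<n$ the ratios $(1-\gamma d)/(1+\gamma D_i)$ are strictly decreasing and have a common sign, so $\chi$ is strictly decreasing. By (1) and our assumption on $x$, we have $\chi(0)>s_n>\chi(\infty)$. Hence there is a unique $\gamma^*>0$ with
$$\chi(\gamma^*)=s_n.\tag4$$
A *solve at $\gamma$* will mean the computation of $(I+\gamma B)^{-1}[x,\ g]$.

**Proposition 2** *A solve at $\gamma>0$ determines the signs of $1-\gamma d$ and $\gamma-\gamma^*$. If $\gamma\ne1/d$, it also determines $y(\gamma)$, $\psi(\gamma)$ and $\psi'(\gamma)$. If $\gamma^*\le\gamma<1/d$, then $y=y(\gamma)$ satisfies*
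$$y\in\mathcal F,\qquad y-x\in\mathcal F^*,\qquad y^T(y-x)=\gamma\psi'(\gamma).$$

**Proof:** The number $1-\gamma g^T(I+\gamma B)^{-1}g=\det(I+\gamma A)/\det(I+\gamma B)$ has the sign of $1-\gamma d$. If it vanishes, then $(I+\gamma B)^{-1}g$ is a positive multiple of $Q_n$, and we learn the sign of $s_n=s_n-\chi(\gamma)$.

Otherwise the Sherman–Morrison formula gives $y=y(\gamma)$, and $Ay=(x-y)/\gamma$. By (1), $y$ is in the interior of $\mathcal F$, on its boundary, or outside it, according as $(s_n-\chi(\gamma))/(1-\gamma d)$ is positive, zero, or negative. This can be tested from $y^TAy$ and $g^Ty$. The last assertion follows from this criterion and $y-x=-\gamma Ay$. ■

As in [2], polarity halves the work. Replace $(A,x,\gamma)$ by $(A^{-1},-x,1/\gamma)$. This exchanges $\mathcal F$ with $\mathcal F^*$, and replaces $d$, $\gamma^*$, $y(\gamma)$ by $1/d$, $1/\gamma^*$, $y(\gamma)-x$. Moreover, $y$ is a certificate exactly when $y-x$ is a certificate for the polar problem.

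### 2.2 An Interpolation Step of Order $1+\sqrt2$

**Lemma 1** *For every $C_1\ge1$, the following holds for all sufficiently small $\delta>0$. Let $L$ be a smooth function on $[0,\delta]$ with at most three components and $\|L^{(i)}\|\le i!\,C_1^i$ for $i\ge2$. Let $\mathcal E$ be $C_1$-Lipschitz within distance $1/C_1$ of each point $(L(u),L'(u))$. Suppose that $E(u):=\mathcal E(L(u),L'(u))$ has a zero $u^*\in[0,\delta]$ and that $|E'|\ge1/C_1$.*

*Set $u_1=0$ and $u_2=\delta$. Until a zero of $E$ is hit, let $u_{k+1}\in[0,\delta]$ be any zero of $\mathcal E(\tilde L,\tilde L')$, where $\tilde L$ is the polynomial of degree at most $2k-1$ matching $L$ and $L'$ at $u_1,\dots,u_k$. Then the iterates exist and $|u_k-u^*|\le\exp(-\rho^{k-2})$.*

**Proof:** Constants in this proof depend on $C_1$. The Hermite remainder formula and its derivative give
$$\|L(u)-\tilde L(u)\|+\|L'(u)-\tilde L'(u)\|\le C^k\max_i\ |u-u_i|\prod_{j\ne i}|u-u_j|^2.$$
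For small $\delta$ the right side is below $1/C_1$. So $\mathcal E(\tilde L,\tilde L')$ is continuous and agrees with $E$ at the nodes, which include both endpoints. It therefore has a zero, and this is a new node unless a zero of $E$ has been hit.

Suppose that $|u_j-u^*|\le\epsilon_j$ for $j\le k$, where $\delta=\epsilon_1=\epsilon_2\ge\dots\ge\epsilon_k$. Then $e:=|u_{k+1}-u^*|$ satisfies
$$e\le C_1|E(u_{k+1})|\le C^k(e+\epsilon_k)\prod_{j<k}(e+\epsilon_j)^2.$$
For small $\delta$ the right side is at most $(e+\epsilon_k)/2$, whereby $e\le\epsilon_k$. Substituting this back gives, with $C_2:=4C$,
$$e\le\epsilon_{k+1}:=\epsilon_k\prod_{j<k}(C_2\epsilon_j)^2\le\epsilon_k.$$
The numbers $l_k:=-\ln(C_2\epsilon_k)$ satisfy $l_1=l_2\ge1$ and $l_{k+1}=2l_k+l_{k-1}$. Since $\rho^2=2\rho+1$, we get $l_k\ge\rho^{k-2}$. ■

In particular, for $\epsilon=c\sigma^2$, we can find a point of $[0,\delta]$ within $\epsilon$ of $u^*$, on whichever side we wish, using $\log_\rho\ln(1/\sigma)+O(1)$ evaluations of $(L,L')$.

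### 2.3 Binary Search and the Four Cases

Fix a small absolute constant $\eta$, as required in Case 4. Then fix $\delta\le\eta/2$ small enough for the two applications of Lemma 1 below.

We first estimate $d$. Since $g\in\mathcal F^*$, (1) and (2) give $Q_n^Tg\ge\tau\|g\|$ and $\|A\|\le d/\tau^2$. Hence $\|Ag\|/\|g\|\in[\tau d,\ d/\tau^2]$. The same argument, applied to $A^{-1}$ and the vector $-A^{-1}g\in\mathcal F$, estimates $1/d$ in terms of $\tau^*$. As $\max\{\tau,\tau^*\}\ge\mu$, at most two solves give a number $\hat d$ with $\mu^2\le\hat d/d\le\mu^{-2}$. Put
$$\gamma_-:=\delta\mu^4/\hat d,\qquad\gamma_+:=1/(\delta\mu^4\hat d).$$
Then $\gamma_-d\le\delta\mu^2$ and $1/(\gamma_+d)\le\delta\mu^2$.

Solve at $\gamma_-$ and $\gamma_+$. If $\gamma^*$ lies between them, bisect on $\ln\gamma$ until $\gamma^*$ is confined to an interval $[a,(1+\delta)a]$. This takes $\log_2\ln(1/\mu)+O(1)$ solves. Two more solves compare $ad$ with $1-\eta$ and $1/(1-\eta)$.

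**Case 1: $\gamma^*<\gamma_-$ and $\mu\le\sigma$.** At $\gamma=\gamma_-$ we have $\gamma\psi'(\gamma)\le\gamma d/(1-\gamma d)^2\le\sigma^2$. So $y(\gamma_-)$ is a certificate by Proposition 2.

**Case 2: $\gamma^*<\gamma_-$ and $\mu>\sigma$, or bisection ends with $ad\le1-\eta$.** In the first situation $\mu\le\tau$, and we set $a:=0$ and $r:=\gamma_-/\delta$, so that $r\|A\|\le1$. In the second we set $r:=a$. Write $\gamma=a+ru$, so that $\gamma^*$ corresponds to some $u^*\in[0,\delta]$. Then
$$\psi=\sum_i\frac{\tilde s_i^2}{1+u\tilde D_i},\qquad\tilde s_i^2:=\frac{s_i^2}{1+aD_i},\qquad\tilde D_i:=\frac{rD_i}{1+aD_i},\qquad|\tilde D_i|\le\frac1\eta.$$
Let $\kappa:=\sum_i\tilde s_i^2\tilde D_i^2\in(0,\eta^{-3}]$. On $[0,\delta]$ we have $\partial_u^2\psi\ge c\kappa$ and $|\partial_u^i\psi|\le i!\,C^i\kappa$ for $i\ge2$.

Lemma 1 applies with $L=\psi/\kappa$ and $E=L'$, and its iterates do not depend on the unknown $\kappa$. (At $\gamma=0$ the required data come from $Ax$.) A final solve at some $u\in[u^*,u^*+\epsilon]\cap[0,\delta]$ gives $\gamma\psi'(\gamma)=(\gamma/r)\partial_u\psi\le C\epsilon\le\sigma^2$. So $y(\gamma)$ is a certificate.

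**Case 3: $\gamma^*>\gamma_+$, or bisection ends with $ad\ge1/(1-\eta)$.** The polar problem falls under Case 1 or 2. Its data come from $A^{-1}x$ and from solves at the reciprocal points.

**Case 4: bisection ends with $1-\eta<ad<1/(1-\eta)$.** Here $\gamma^*$ may be arbitrarily close to the pole of $\psi$, and we use the second right-hand side to remove the pole. For $t\in\mathbb R$, let $y=y(\gamma,t)$ and $\nu=\nu(\gamma,t)$ solve
$$(I+\gamma A)y=x+\nu g,\qquad g^Ty=t.\tag5$$
The vector $y$ has the form $(I+\gamma B)^{-1}(x+\theta g)$, so the solution is unique and one solve at $\gamma$ gives it for all $t$. Write
$$\|y-x\|^2+\gamma y^TAy=L_0(\gamma)+2L_1(\gamma)t+L_2(\gamma)t^2.$$
Differentiating in $t$ and in $\gamma$, and using (5), we find
$$\nu=L_1+L_2t,\qquad y^TAy=L_0'+2L_1't+L_2't^2.\tag6$$
Thus the solve determines $L=(L_0,L_1,L_2)$ and $L'$. Let $t_+$ be the larger root of the quadratic in (6), and put $E:=L_1+L_2t_+$. We verify that Lemma 1 applies in the variable $u=(\gamma-a)/a$.

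The iterates are unaffected by positive rescalings of $x$ and $g$ in (5), or by reciprocal rescalings of $A$ and $\gamma$. So for the analysis we take $d=1$ and $Q_n^Tg=1$, and we divide $x$ by $\sqrt{f_+(1)}\le1/2$, so that $f_+(1)=1$. Put $\xi:=1-\gamma$, $g_i:=Q_i^Tg$, and
$$(P_0,P_1,P_2):=\sum_{i<n}\frac{(s_i^2,\ s_ig_i,\ g_i^2)}{1+\gamma D_i}.$$
Solving (5) in the basis $Q$ gives
$$L_2=\frac\xi{1+\xi P_2},\qquad L_1=-\frac{s_n+\xi P_1}{1+\xi P_2},\qquad L_0=\|x\|^2-P_0+\frac{2s_nP_1+\xi P_1^2-s_n^2P_2}{1+\xi P_2}.$$

Since $g\in\mathcal F^*$, we have $\sum_{i<n}g_i^2/D_i\le1$. On the complex disc $|\xi|\le1/4$ this and the Cauchy–Schwarz inequality give $|P_1|,|P_2|\le2$. Also $|P_0'|\le4$ there, and $P_0'(1)=-1$. On $[a,(1+\delta)a]$ we have $\xi=O(\eta)$, and $s_n=O(\eta)$ by (4). Cauchy's estimates now give the derivative bounds of Lemma 1 and, with $P:=P_1(1)$,
$$L_0'=1-P^2+O(\eta),\qquad L_1'=P+O(\eta),\qquad L_2'=-1+O(\eta).$$
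The quadratic in (6) is therefore a small perturbation of $1-(t-P)^2$. For small $\eta$, its root $t_+=P+1+O(\eta)$ is a Lipschitz function of the coefficients in a neighborhood of fixed size. As $L_2=O(\eta)$, it follows that $E'=-1+O(\eta)$.

The direction $w:=\partial y/\partial t$ has $w^TAw=L_2'<0$ and $g^Tw=1$, so $w\in\operatorname{int}\mathcal F$. Hence the line $y(\gamma,\cdot)$ meets $\partial\mathcal F$ exactly at $t=t_+$. If $\gamma^*\ne1$, the boundary point $y(\gamma^*)$ solves (5) with $\nu=0$, so $E(\gamma^*)=0$. If $\gamma^*=1$, then $E(1)=-s_n=0$. This verifies the hypotheses.

A final solve at some $u\in[u^*-\epsilon,u^*]\cap[0,\delta]$ gives $y=y(\gamma,t_+)\in\mathcal F$ with $0\le\nu\le C\epsilon$. Then $y-x=-\gamma Ay+\nu g\in\mathcal F^*$ and $y^T(y-x)=\nu t_+\le C\epsilon\le\sigma^2$. Undoing the scaling of $x$ only decreases this last quantity, so we have a certificate.

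**Proof of Theorem 1:** The search uses $\log_2\ln(1/\mu)+O(1)$ solves. Each case then produces a certificate in at most $\log_\rho\ln(1/\sigma)+O(1)$ further solves. Apply Proposition 1. ■

## 3 Proof of the Lower Bound

### 3.1 A Game on Spectral Weights

In this section $x$ need not have unit norm, and the method is given $x/\|x\|$. On $[0,1/d)$ the function $\psi$ is convex, and
$$\|x\|^2-\psi(\gamma)=\min_y\{\|y-x\|^2+\gamma y^TAy\}\le(t^*)^2.\tag7$$
Equality holds if $s_n>0$ and $\psi'(\gamma)=0$, since then $y(\gamma)\in\partial\mathcal F$.

Fix a finite set $\Lambda\subset(0,\infty)$ and put $\lambda_0:=\frac12\min\Lambda$. A *weight* is a family $G=(G_\lambda)_{\lambda\in\Lambda}$ of positive semidefinite $2\times2$ matrices. An instance *realizes* $G$ if:

- each $\lambda\in\Lambda$ is a triple eigenvalue of $B$, and $G_\lambda$ is the Gram matrix of the components of $x$ and $g$ in its eigenspace;
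- the only other eigenvalue of $B$ is $\lambda_0$, and its eigenspace is orthogonal to $x$ and $g$.

Let $\ell_1,\ell_2,\dots$ be real polynomials of degree at most one with no zero in $\Lambda$, and let $\Omega_k:=\ell_1\cdots\ell_k$. A scalar or matrix function $\Delta$ on $\Lambda$ is *$k$-invisible* if
$$\sum_{\lambda\in\Lambda}\Delta(\lambda)\frac{q(\lambda)}{\Omega_k(\lambda)^2}=0\qquad\text{for all polynomials }q\text{ with }\deg q\le2k.$$
It is then $j$-invisible for every $j\le k$. In particular its sum is zero.

The game is as follows. An adversary starts with a weight $G^0$. In round $k$ the player names $\ell_k$, and the adversary replies with a weight $G^k$ such that $G^k-G^{k-1}$ is $(k-1)$-invisible. After $T$ rounds, a weight $G$ is *compatible* with the play if $G-G^T$ is $T$-invisible. In Section 4 we will prove:

**Proposition 3** *Fix an adversary strategy for $T$ rounds and a deterministic method with at most $p$ right-hand sides per solve. Let $n\ge C\,12^T(p+|\Lambda|)$ and $m=2n$. Then there is a play whose compatible weights are all realized by instances that have the same $x$ and $g$ and give the same answers to the first $T$ solves of the method.*

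Our invisible functions all come from residues. Suppose that $S$ is a real rational function such that $S/\Omega_k^2$ has only simple poles, all in $\Lambda$, and is $O(z^{-2k-2})$ at infinity. The residues of $qS/\Omega_k^2$ then sum to zero whenever $\deg q\le2k$. Hence
$$\lambda\mapsto\operatorname{Res}_\lambda S\ \text{ is $k$-invisible},\qquad\sum_\lambda\frac{\operatorname{Res}_\lambda S}{1+\gamma\lambda}=-\frac1\gamma S(-1/\gamma),\tag8$$
where the identity is the partial fraction expansion of $S$.

### 3.2 Hiding the Scale

We first play $h$ rounds with scalar weights $w\ge0$ of total mass one. Let $R$ be a large absolute constant. Constants implied by $O(\cdot)$ in Sections 3.2 and 3.3 do not depend on $R$. Define $n_0:=1$ and $n_r:=2(n_{r-1}+r+2)$, so that $2^r\le n_r\le9\cdot2^r$. Assume that $\Lambda$ contains $R,R^2,\dots,R^{n_h}$.

When $r$ rounds remain, $n_r$ consecutive powers of $R$ are *active*; initially these are $R,\dots,R^{n_h}$. Divide them, in increasing order, into a lower block of $n_{r-1}$, a gap of $r$, four middle points, a gap of $r$, and an upper block of $n_{r-1}$. Let $\zeta\in\mathbb R\cup\{\infty\}$ be the root of the polynomial that the player names.

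- If $|\zeta|$ is at least the second middle point, the first two middle points become *guards* and only the lower block stays active.
- Otherwise the last two middle points become guards and only the upper block stays active.

The new guards are at least $r+1$ powers of $R$ away from every point that stays active. To a guard $\lambda$ attach the factor
$$\frac{1-z/\zeta}{1-z/\lambda}\ \text{ in the first case},\qquad\frac{1-\zeta/z}{1-\lambda/z}\ \text{ in the second}.$$
Let $\Theta(z)$ be the product of these factors over the current guards. After $k$ rounds, $\Theta$ is a constant multiple of $\Omega_k^2/\prod(z-\lambda)$, the product running over the $2k$ guards.

Each factor has the form $(1-bu)/(1-u)$ with $|b|\le1$ and $u=(z/\lambda)^{\pm1}$, where $u$ is small near the active points. Its modulus is at most $(1+|u|)/|1-|u||$, and its residue at $\lambda$ has modulus at most $2\lambda$. Since the guards are distinct powers of $R$, it follows that
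$$|\operatorname{Res}_\lambda\Theta|\le3\lambda\ \text{ at each guard},\qquad\Theta(z)=1+O(1/R).\tag9$$
The second estimate holds for every complex $z$ whose modulus is within a factor $\sqrt R$ of an active point.

For distinct $\alpha,\beta\in\Lambda$, each within a factor 2 of an active point, define the *transfer*
$$\Delta_{\alpha\beta}(\lambda):=\operatorname{Res}_\lambda\ \frac{\Theta(z)}{\Theta(\alpha)}\Big(\frac1{z-\beta}-\frac1{z-\alpha}\Big).$$
By (8) it is invisible for the rounds included in $\Theta$. By (9),
$$\Delta_{\alpha\beta}(\alpha)=-1,\qquad\Delta_{\alpha\beta}(\beta)=1+O(1/R),\qquad\Delta_{\alpha\beta}(\lambda)=O(R^{-j})\tag{10}$$
at a guard $\lambda$ that is $j$ powers away from the active set. It vanishes elsewhere.

**Lemma 2** *The adversary can play so that after $h$ rounds $w$ is supported on the guards and the single active point $\alpha$, with $w(\alpha)=1-O(R^{-1/2})$ and $w(\lambda)\ge\min\{\lambda/\alpha,\alpha/\lambda\}^{1/2}$ at every guard.*

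**Proof:** Start with all the mass at the least active point. When $r$ rounds remain and the player has moved, transfer mass $R^{-r/2}$ from the least active point to each new guard. If the upper block is kept, transfer the remaining mass at that point to the least point of the upper block. These transfers use the function $\Theta$ of the earlier rounds, so the move is legal.

A guard created at this time receives $R^{-r/2}(1+O(1/R))$. It is later affected by at most $3r$ transfers of mass at most one, each changing it by $O(R^{-r-1})$. For large $R$ its weight therefore stays in $[\frac12R^{-r/2},2R^{-r/2}]$. The guards carry total mass $O(R^{-1/2})$, and the rest is at the least active point. Finally, this guard has $\min\{\lambda/\alpha,\alpha/\lambda\}\le R^{-r-1}$. ■

### 3.3 The Three Families

Let $h$ be the largest integer with $R^{n_h}\le\mu^{-1/2}$. For small $c_0$ we have $h\ge2$, and
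$$\log_2\ln(1/\mu)-C\le h\le\log_2\ln(1/\mu).\tag{11}$$
The game will last $h-2+k$ rounds, for an integer $k\ge0$ chosen later. Let $C_0$ be a large absolute integer. Let $\Lambda$ consist of the numbers $R^j$ and $R^j(1+2^{-i})$ for $0\le j\le n_h$ and $1\le i\le C_0(k+1)$.

Before the game begins, the adversary plays the first two rounds of Lemma 2 against the polynomials $1$ and $z$. It plays the other $h-2$ rounds against the player. If $\Delta$ is invisible for this extended list of polynomials, then $\Delta$, $\lambda\Delta$ and $\Delta/\lambda$ are invisible for the player's list. This makes the following weights legal. At least two of $\tau,\tau^*,\sigma$ are at most $\mu$, so one of the families applies.

**Family I: $\tau,\tau^*\le\mu$.** Take $G_\lambda=\operatorname{diag}(w(\lambda),\,2\lambda w(\lambda))$. Then $\|x\|=1$. The matrix $A$ has a negative eigenvalue $-d$, determined by
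$$\sum_\lambda \frac{2\lambda w(\lambda)}{\lambda+d}=1,$$
so that finally $d=\alpha(1+O(R^{-1/2}))$. By interlacing, its other eigenvalues lie in $[1/2,2R^{n_h}]$. Thus Assumption 1 holds, and both widths are at least $\mu$ by (2).

**Family II: $\tau,\sigma\le\mu$.** Take $G_\lambda=\operatorname{diag}(w(\lambda)/\lambda,\,0)$ for $\lambda\ne1$. In the eigenspace of $\lambda=1$, let $x$ and $g$ have components $\frac12Q_n$ and $\sqrt2Q_n$, where $Q_n$ is a unit vector. Then Assumption 1 holds with $d=1$ and $s_n=1/2$, and (2) gives $\tau_{\mathcal F}\ge\mu$ and $\tau_{\mathcal F^*}=1/\sqrt3$.

**Family III: $\tau^*,\sigma\le\mu$.** In Family II we have $A^{-1}=B^{-1}-gg^T$. Replace every $\lambda\in\Lambda$ by $1/\lambda$, and $x$ by $-x$. Replacing each polynomial $a+bz$ by $b+az$ preserves invisibility, so the strategy carries over. The new instance is the polar one, except on the eigenspace of $\lambda_0$, which does not affect $t^*$. By Moreau's decomposition, $(t^*)^2$ becomes $\|x\|^2-(t^*)^2$. By (2), $\tau_{\mathcal F}=1/\sqrt2$ and $\tau_{\mathcal F^*}\ge\mu$. We will use only differences of $(t^*)^2$, so it suffices to treat Families I and II.

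Once $\alpha$ is determined, we change units for the analysis. Divide $(M,g)$ by $\sqrt\alpha$, so that the active point becomes $1$ and $\Lambda$ contains the points $\lambda_i:=1+2^{-i}$. In Family II, also multiply $x$ by $\sqrt\alpha$. The diagonal formulas for $G_\lambda$ then keep their form. In Family II we now have $d=1/\alpha$, $s_n^2=\alpha/4$ and $\|x\|^2\le\alpha\le\mu^{-1/2}$. So in both families
$$\|x\|^2\le\sigma^{-1/2}.\tag{12}$$

The *slack* $v(\lambda)$ is the squared norm of the part of $x$ that lies in the $\lambda$-eigenspace of $B$ and is orthogonal to $g$. That part also lies in the $\lambda$-eigenspace of $A$. Suppose that we add $\Delta$ to the upper left entries of $G$, where $|\Delta|\le v/2$. Then:

- the result is a weight with the same $s_n$ and the same eigenvalues of $A$;
- $\psi$ changes by $\sum_\lambda\Delta(\lambda)/(1+\gamma\lambda)$;
- $\psi''$ at most doubles on $[0,1/d)$.

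**Lemma 3** *By a change that is invisible for the rounds played so far and preserves the width bounds, the adversary can arrange that:*

*(i) $v(\lambda_i)\ge c2^{-i}$ for all $i$, and $v(\lambda)\ge c\min\{\lambda,\lambda^{-2}\}$ at every guard;*

*(ii) $s_n>0$, and $\psi'$ vanishes at a point $\gamma^*\in[3/4,5/4]$;*

*(iii) $\gamma<1/d$ and $\psi''(\gamma)\le C$ whenever $|\gamma-\gamma^*|\le c$.*

**Proof:** Write $\langle\lambda\rangle:=\min\{\lambda,1/\lambda\}$. Add $R^{-1}\sum_i2^{-i}\Delta_{1\lambda_i}$ to $w$. By (10), we then have $w(\lambda_i)\ge2^{-i}/(2R)$, and $w(\lambda)\ge\frac12\langle\lambda\rangle^{1/2}$ at the guards. We still have $w(1)=1-O(R^{-1/2})$, so the width bounds persist.

In Family II, $v=w/\lambda$ at these points, which gives (i). On $[0,2]$,
$$-\psi'(\gamma)=\sum_\lambda\frac{w(\lambda)}{(1+\gamma\lambda)^2}-\frac1{4(1-\gamma/\alpha)^2}=\frac1{(1+\gamma)^2}-\frac14+O(R^{-1/2}).$$
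This gives (ii), and differentiating the exact expression gives (iii).

In Family I, we also set the off-diagonal entries of $G$ to $-\kappa\Delta_{1\lambda_1}$, where $\kappa>0$ is a small constant chosen after $R$. At the guards, $\Delta_{1\lambda_1}=O(\langle\lambda\rangle)$ and $\lambda w^2\ge\langle\lambda\rangle^2/4$. So for small $\kappa$ we have $\kappa^2\Delta_{1\lambda_1}^2\le\lambda w^2$ everywhere. Hence $G$ is a weight and $v\ge w/2$, which gives (i).

Here $d=1+O(R^{-1/2})$. The vector $Q_n$ is a positive multiple of $(I+B/d)^{-1}g$, whose squared norm is $\frac12+O(R^{-1/2})$. By (8),
$$x^T(I+B/d)^{-1}g=\kappa\,\frac{\Theta(-d)}{\Theta(1)}\Big(\frac d{d+1}-\frac d{d+\lambda_1}\Big).$$
Thus $s_n/\kappa$ lies between two positive constants independent of $\kappa$. Since $v(1)\ge1/4$ and $\|x\|=1$,
$$\frac1{4(1+\gamma)^2}\le f_+(\gamma)\le\frac1{4\gamma}.$$
For small $\kappa$, equation (4) therefore has a solution with $1-\gamma^*d$ between two positive constant multiples of $\kappa$. This gives (ii). Part (iii) follows from $\psi''=2\sum_iD_i^2s_i^2/(1+\gamma D_i)^3$. ■

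The adversary merges this change with its next one. From now on $R$ and $\kappa$ are fixed, and $v$ denotes the slack provided by Lemma 3.

### 3.4 Hiding the Digits

**Lemma 4** *The adversary can play the last $k$ rounds so that two compatible weights, both satisfying the width bounds, have values of $(t^*)^2$ that differ by at least $\exp(-C\rho^k)$.*

**Proof:** Number these rounds $1,\dots,k$, and write the polynomial of round $j$ as $a_j+b_jz$ with $a_j^2+b_j^2=1$. Keep $\Theta$ as it was at the end of the search. For $0\le j\le k$, define
$$S_j(z):=\Theta(z)\,\frac{\prod_{i\le j}(a_i+b_iz)^2}{\prod_{i\le C_0(j+1)}(\lambda_i-z)},\qquad\Delta_j(\lambda):=-\operatorname{Res}_\lambda S_j.$$
By (8), $\Delta_j$ is invisible through round $j$.

The points $\lambda_i$ that occur in $S_j$ are at least $2^{-C_0(j+1)}$ apart, so $|\Delta_j(\lambda_i)|\le\exp(C(j+1)^2)$. At a guard, (9) gives $|\Delta_j(\lambda)|\le C^{j+1}\min\{\lambda,\lambda^{-2}\}$. By Lemma 3(i), for a suitable $C$,
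$$\epsilon_j|\Delta_j|\le2^{-j-2}v,\qquad\text{where }\epsilon_j:=\exp(-C(j+1)^2).$$
We will add each $\Delta_j$ to the upper left entries of $G$ at most once, with a coefficient of modulus at most $\epsilon_j$. The total change is then at most $v/2$. So all the weights used are valid, satisfy the width bounds, and have $s_n>0$ and $\psi''\le C$ on the interval of Lemma 3(iii).

By (8), adding $t\Delta_j$ adds $t\varphi_j$ to $\psi$, where $\varphi_j=\omega_j^2\vartheta_j$ and
$$\omega_j(\gamma):=\prod_{i\le j}(a_i\gamma-b_i),\qquad\vartheta_j(\gamma):=\frac{\Theta(-1/\gamma)}{\gamma^{2j+1}}\prod_{i\le C_0(j+1)}\frac\gamma{1+\gamma\lambda_i}.$$
On $[1/2,2]$, each function $\ln(\gamma/(1+\gamma\lambda_i))$ has first derivative at least $c$ and second derivative at most $-c$. The first two derivatives of $\ln\Theta(-1/\gamma)$ are bounded there, by (9) and Cauchy's estimates. So if $C_0$ is large enough, then on $[1/2,2]$
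$$\vartheta_j\ge \exp(-C(j+1)),\qquad(\ln\vartheta_j)''\le-1,\qquad\varphi_0'\ge c.\tag{13}$$

After round $j$ we maintain an interval $J_j$ of length $e_j\le1$ and a number $W_j\in(0,1]$ such that:

(a) $\psi'$ vanishes at the center of $J_j$;

(b) $|\psi'|\le\epsilon_j|\varphi_j'|$ on $J_j$;

(c) $|\omega_j|\ge W_j$ on $J_j$.

By Lemma 3 and (13), we can start with $W_0=1$ and an interval $J_0\subset[1/2,2]$ of constant length inside the interval of Lemma 3(iii).

In round $j$, put $\pi(\gamma):=a_j\gamma-b_j$ and $e:=e_{j-1}$. Let $J$ be the outer quarter of $J_{j-1}$ that is farther from the root of $\pi$ (either one if there is no root), and let $\underline\pi:=\min_J|\pi|$. Then $\underline\pi\ge|a_j|e/4$, and $|\pi|\le2\underline\pi$ on $J$. Since $\pi^2+a_j^2\ge c$ on $[1/2,2]$, we get $\underline\pi\ge ce$. The other factors of $\omega_j^2$ have no zero on $J$ and are log-concave there, so
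$$(\ln\varphi_j)''\le-1-\frac{2a_j^2}{\pi^2}\le-\frac c{\underline\pi^2}\qquad\text{on }J.$$
Therefore $|(\ln\varphi_j)'|\ge ce/\underline\pi^2$ on one of the two outer quarters of $J$, which we call $J'$. Multiplying by $\varphi_j\ge W_{j-1}^2\,\underline\pi^2\exp(-C(j+1))$ cancels $\underline\pi$, and gives
$$|\varphi_j'|\ge\exp(-C(j+1))\,W_{j-1}^2e_{j-1}\qquad\text{on }J'.\tag{14}$$

By (b), the adversary can add $t\Delta_{j-1}$ with $|t|\le\epsilon_{j-1}$ so that $\psi'$ vanishes at the center of $J'$. This is its move in round $j$. Let $J_j\subset J'$ have the same center, and for a large constant $C'$ set
$$e_j:=\exp(-C'(j+1)^2)\,W_{j-1}^2e_{j-1},\qquad W_j:=cW_{j-1}e_{j-1}.$$
Then (a) and (c) hold. Property (b) follows from (14), because $|\psi'|\le Ce_j$ on $J_j$.

The quantity $U_j:=\ln(1/e_j)+\sqrt2\ln(1/W_j)$ satisfies
$$U_j=\rho\,U_{j-1}+O((j+1)^2).$$
Since $\sum_j(j+1)^2\rho^{-j}$ converges, $U_k\le C\rho^k$.

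Finally, let $\gamma$ be the center of $J_k$. For the current weight, (7) is an equality at $\gamma$. Adding $-\epsilon_k\Delta_k$ gives another compatible weight with the same $\|x\|$. By (7), its value of $(t^*)^2$ is larger by at least
$$\epsilon_k\varphi_k(\gamma)\ge\epsilon_kW_k^2\exp(-C(k+1))\ge\exp(-C\rho^k).\qquad■$$

**Proof of Theorem 2:** Suppose that the method makes at most $T$ solves on every permitted instance. We may assume $T\le\mathcal N$. Put $k:=\max\{0,T-h+2\}$. By (11) the game has at most $\mathcal N$ rounds, and $|\Lambda|\le C\ln(1/\mu)\ln(1/\sigma)$. Also $12^{\mathcal N}\le(\ln(1/\mu)\ln(1/\sigma))^4$. So Proposition 3 applies.

By Lemma 4 and (12), the method returns the same number on two permitted instances whose values of $(t^*)^2$, after normalizing $x$, differ by at least $\sigma^{1/2}\exp(-C\rho^k)$. Both distances lie in $[0,1]$ and are within $\sigma$ of that number, so their squares differ by at most $4\sigma$. Hence
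$$\exp(-C\rho^k)\le4\sigma^{1/2}.$$
For small $c_0$ this forces $k\ge1$ and $k\ge\log_\rho\ln(1/\sigma)-C$. Therefore $T=h-2+k\ge\mathcal N-C$ by (11). ■

## 4 Proof of Proposition 3

The adversary will keep the unknown part of $M$ in subspaces on which the chosen system acts like a single shift. We start with the elementary fact that makes this possible.

**Lemma 5** *For every real square matrix $\Gamma$ and every subspace $V$, there is a subspace of $V$ of dimension at least $\frac14\dim V-1$ on which the compression of $\Gamma$ is a multiple of the identity.*

**Proof:** By the normal form of a skew-symmetric matrix, the skew part of $\Gamma$ compresses to zero on a subspace of at least half the dimension. Diagonalize the compression of the symmetric part to that subspace, and let $\alpha$ be a median eigenvalue. Pair the largest eigenvalue with the smallest, the second largest with the second smallest, and so on. The plane of each pair contains a unit vector with Rayleigh quotient $\alpha$. On the span of these vectors the compression is $\alpha I$. ■

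### 4.1 Admissible Matrices

Let $r:=3|\Lambda|$. We use matrices
$$M=\begin{bmatrix}\sqrt{\lambda_0}\,I\\N\end{bmatrix},\qquad N\in\mathbb R^{n\times n},\qquad\operatorname{rank}N=r,$$
so that $B=\lambda_0I+N^TN$. Fix $x$ and $g$ with Gram matrix $\sum_\lambda G^0_\lambda$. The *$k$-generators* of $N$ are the following vectors, indexed by a polynomial $q$ and by $b\in\{x,g\}$:
$$q(B)\Omega_k(B)^{-1}b\quad(\deg q\le k),\qquad Nq(B)\Omega_k(B)^{-1}b\quad(\deg q\le k-1).\tag{15}$$
Every $k$-generator is a $(k+1)$-generator, with $q$ replaced by $q\ell_{k+1}$.

After round $k$, the adversary has committed to the $k$-generators of some realization of $G^k$. Let $K$ and $K'$ be the spans of the two families in (15). The adversary also holds subspaces $V\perp K$ and $V'\perp K'$ of $\mathbb R^n$, initially the full orthogonal complements. Call $N$ *$k$-admissible* if it realizes some weight, has the committed $k$-generators, and satisfies
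$$\operatorname{range}N^T\subset K\oplus V,\qquad\operatorname{range}N\subset K'\oplus V'.$$
For such $N$, (15) gives $N^TK'\subset K$.

**Lemma 6** *Suppose that $\dim V,\dim V'\ge r$. If $G$ is a weight and $G-G^k$ is $k$-invisible, then $G$ is realized by a $k$-admissible matrix.*

**Proof:** Let $\hat N$ be the diagonal matrix of order $r$ in which each $\sqrt{\lambda-\lambda_0}$ occurs three times. Choose $\hat x,\hat g\in\mathbb R^r$ whose components have Gram matrices $G_\lambda$. Inner products within either family (15) are entries of sums $\sum_\lambda G_\lambda q(\lambda)/\Omega_k(\lambda)^2$ with $\deg q\le2k$. So they are the same for $(\hat N,\hat x,\hat g)$ as for the committed generators. Hence there are isometric embeddings $J:\mathbb R^r\to K\oplus V$ and $J':\mathbb R^r\to K'\oplus V'$ that carry generators to generators. Take $N=J'\hat NJ^T$. ■

### 4.2 Answering One Solve

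Write $\mathbb R^{n+m}=\mathbb R^n\oplus\mathbb R^n\oplus\mathbb R^n$. Place $K,V$ in the first summand and $K',V'$ in the third, and put $\mathcal K:=K\oplus K'$ and $\mathcal V:=V\oplus V'$. Then $\mathbf M=\mathbf M_0+E$, where $\mathbf M_0$ is fixed and $E(u,\cdot,v)=(N^Tv,0,Nu)$. The next solve has the form
$$(H+H_1E)Z=Y,\qquad H:=H_0+H_1\mathbf M_0.$$

If $\dim\ker H>2r=\operatorname{rank}E$, this system is singular for every admissible $N$, and the adversary says so. Otherwise put $\Gamma:=H^+H_1$, where $H^+$ is the pseudoinverse. Shrink $V$ and $V'$ so that:

(a) $\mathcal V$ is orthogonal to $\ker H$, $H_1^T\ker H^T$, $\Gamma\mathcal K$, $\Gamma^T\mathcal K$, and the columns of $H^+Y$;

(b) the compression of $\Gamma$ to $\mathcal V$ is $\alpha I_V\oplus\beta I_{V'}$ for some $\alpha,\beta\in\mathbb R$.

Condition (a) costs each subspace at most $8r+p$ dimensions. For (b), cut $V$ to a third of the smaller dimension, make $V'$ orthogonal to $\Gamma V$ and $\Gamma^TV$, and apply Lemma 5 to each. Admissibility now refers to the smaller subspaces. Define
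$$\ell(z):=1-\alpha\beta(z-\lambda_0).$$

**Case 1: $\ell(\lambda)=0$ for some $\lambda\in\Lambda$.** Let $N$ be any $k$-admissible matrix. Since $\lambda$ is a triple eigenvalue of $B$, it has an eigenvector $u$ orthogonal to $x$ and $g$. Then $u\in V$ and $Nu\in V'$, so $\zeta_0:=(u,0,-\beta Nu)$ and $E\zeta_0$ both lie in $\mathcal V$.

By (a), (b) and $\ell(\lambda)=0$, the projection of $\zeta:=-\Gamma E\zeta_0$ onto $\mathcal K\oplus\mathcal V$ is $\zeta_0$. Hence $\zeta\ne0$ and $E\zeta=E\zeta_0$. By (a) we have $H_1\mathcal V\subset\operatorname{range}H$, so $H\zeta=-H_1E\zeta$. The system is thus singular for every admissible $N$. The adversary says so, and no round is played.

**Case 2: $\ell$ has no zero in $\Lambda$.** Let the player name $\ell_{k+1}:=\ell$, and let $G^{k+1}$ be the reply. By Lemma 6 it has a $k$-admissible realization, and the adversary commits to the $(k+1)$-generators of that realization. Their spans lie between $K$ and $K\oplus V$, and between $K'$ and $K'\oplus V'$. The new subspaces held by the adversary are the orthogonal complements of these spans in $K\oplus V$ and $K'\oplus V'$. Every $(k+1)$-admissible matrix is then $k$-admissible.

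We show that all $(k+1)$-admissible matrices give the same answer. In this argument $K,K',V,V'$ keep their meaning from before the commitment. Let $N$ be $(k+1)$-admissible, and suppose that $(H+H_1E)\zeta=y$, where $y$ is zero or a column of $Y$. Then
$$\zeta+\Gamma E\zeta\in H^+y+\ker H.$$
Let $(u,0,v)$ be the projection of $\zeta$ onto $\mathcal K\oplus\mathcal V$. Projecting the last relation onto $\mathcal V$ and using (a) and (b) gives
$$u+\alpha N^Tv\in K,\qquad v+\beta Nu\in K'.$$
Since $N^TK'\subset K$, it follows that $\ell(B)u\in K$. Hence there are polynomials $q_1,\dots,q_4$ of degree at most $k$ with
$$u=\Omega_{k+1}(B)^{-1}\big(q_1(B)x+q_2(B)g\big),\qquad v=N\,\Omega_{k+1}(B)^{-1}\big(q_3(B)x+q_4(B)g\big).$$
These formulas express $u$, $Nu$, $v$ and $N^Tv$ through $(k+1)$-generators. So every other $(k+1)$-admissible matrix $\tilde N$ has $\tilde Nu=Nu$ and $\tilde N^Tv=N^Tv$, that is, $\tilde E\zeta=E\zeta$. In particular $\zeta$ solves the system for $\tilde N$ too. Taking $y=0$ shows that the two systems are singular together. If they are not singular, taking the columns of $Y$ shows that they return the same $Z$ and $\mathbf MZ$.

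**Proof of Proposition 3:** Answer the first $T$ solves as above. The admissible class only shrinks, so all earlier answers remain valid. If $V$ and $V'$ have dimension at least $\nu$ before a solve, they have dimension at least $\nu/12-C(r+p)$ after it. The hypothesis on $n$ therefore keeps both dimensions at least $r$ throughout.

Suppose that $k\le T$ rounds have been played, and complete the play with the polynomial $1$. Every compatible weight differs from $G^k$ by a $k$-invisible function. By Lemma 6 it is realized by a $k$-admissible matrix, which gives the answers already returned. ■
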